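# A direct proof of the Control-by-Interconnection form of total energy shaping for frictionless mechanical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferguson showed that total energy-shaping control of a frictionless under-actuated mechanical system with collocated actuators can be realised as a control-by-interconnection, provided that the added energy satisfies certain matching conditions and the controller is initialised at the plant state. This note gives a short, self-contained proof of that theorem, for the same controller and under the same hypotheses. One substitution and one matrix identity replace the Schur-complement reduction of the Casimirs. Reflecting the lower triangle of a known matrix replaces the block elimination for the gyroscopic term. The stability conclusions, which require a positive definite closed-loop energy and, for convergence, detectability, are also proved. The construction is illustrated on the cart-pole and the acrobot.

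## I. INTRODUCTION

Energy-based control stabilises a physical system by giving its closed loop an energy function with a minimum at the target. Interconnection and Damping Assignment Passivity-Based Control (IDA-PBC) does this by state feedback [2]. For under-actuated mechanical systems, the kinetic and potential energies that can be assigned are restricted by partial differential equations known as matching conditions [3].

Control-by-Interconnection (CbI) instead attaches a second energy-storing system to the plant through a power port [4]. Invariant relations between the two states then turn the sum of the two energies into a function of the plant state.

Ferguson [1] connected these approaches for frictionless mechanical systems. When its added mass and potential satisfy suitable matching conditions, and it starts at the plant state, his controller reproduces the IDA-PBC closed loop. The proof in [1] develops a general reduction theory for port-Hamiltonian systems with Casimirs and applies it to the $5n$-dimensional interconnection. The controller's gyroscopic matrix is found separately, block by block.

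In this work both computations are avoided. A suitably chosen internal signal of the controller equals the plant momentum on the invariant set, so the closed loop can be read off directly. After a congruence, the kinetic matching condition says that a corner of a matrix is skew-symmetric, and the gyroscopic matrix is then obtained by copying entries.

**Notation.** Gradients are columns and $\partial/\partial q$ denotes a Jacobian. The $k$th standard basis vector is $e_k$. All model and design functions are smooth, and configurations range over an open set $Q\subseteq\mathbb R^n$. The external input $v$ is a continuous function of time or a smooth feedback, so solutions are unique. Statements about solutions apply for as long as these exist with configurations in $Q$.

## II. BACKGROUND AND PROBLEM FORMULATION

### A. Control-by-interconnection

A two-port port-Hamiltonian controller with state $x_c$ and energy $H_a$ has the form

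$$
\begin{bmatrix}\dot x_c\\-y_{c1}\\-y_{c2}\end{bmatrix}
=K(x_c)\begin{bmatrix}\nabla H_a\\u_{c1}\\u_{c2}\end{bmatrix},
\qquad K+K^\top\le 0. \tag{1}
$$

The first port is attached to the plant and the second is left free. As in [1], $H_a$ need not be bounded below.

### B. Underactuated mechanical systems

The plant has inertia matrix $M(q)=M^\top(q)>0$ and energy $H=T+V(q)$, where $T=\frac12p^\top Np$ and $N:=M^{-1}$. Its dynamics are

$$
\dot q=Np,\qquad \dot p=-\nabla_qH+u_v,\qquad y_v=Np. \tag{2}
$$

Only the first $m$ of the $n$ coordinates are actuated. Set

$$
G=\begin{bmatrix}I_m\\0\end{bmatrix},\qquad G^\perp=\begin{bmatrix}0&I_{n-m}\end{bmatrix}.
$$

Following [1], $u_v\in\mathbb R^n$ is first treated as a virtual input. The actuators can supply it exactly when $G^\perp u_v=0$, in which case $u_v=Gu$ with $u=G^\top u_v$.

### C. IDA-PBC for underactuated mechanical systems

Let $H_d=\frac12p^\top M_d^{-1}(q)p+V_d(q)$ and let $J_2(q,p)$ be skew-symmetric. The target dynamics are

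$$
\begin{bmatrix}\dot q\\\dot p\end{bmatrix}
=\begin{bmatrix}0&NM_d\\-M_dN&J_2\end{bmatrix}
\begin{bmatrix}\nabla_qH_d\\\nabla_pH_d\end{bmatrix}
+\begin{bmatrix}0\\G\end{bmatrix}v,
\qquad y=G^\top\nabla_pH_d. \tag{3}
$$

Comparison with (2) gives the standard matching condition [3]

$$
G^\perp\left(\nabla_qH-M_dN\nabla_qH_d+J_2\nabla_pH_d\right)=0. \tag{4}
$$

### D. Contributions

The main theorem of [1] is its Proposition 4, together with the supporting Propositions 2 and 3. It appears below as Proposition 3, and no result of [1] is used to prove it. The contribution is the proof, which has two new steps relative to [1]:

- **C.1** The closed loop on the invariant set is computed by the identity (13). This replaces the Schur-complement lemma, the Casimir reduction and its specialisation to CbI, and the associated rank verification.
- **C.2** Under the kinetic matching condition, the gyroscopic matrix is given by the single formula (17). This replaces the successive solution for its blocks.

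### E. Related works

The closest work is [1], to which the controller, the matching conditions and the theorem are due. Ferguson and Borja [5] later used dynamic invariants beyond Casimirs, with a more general control structure, to obtain a one-to-one correspondence between CbI and IDA-PBC for frictionless mechanical systems. No priority is claimed here for the use of invariant sets or for that correspondence. Only the abstract of [5] was available for this note, so the detailed comparison of proofs is with [1].

The role of gyroscopic terms in matching was studied in [6], and their elimination in [7], [8]. In particular, Chang [7, Lemma 4] completes a partially prescribed gyroscopic 3-tensor entry by entry. Lemma 1 below is an elementary matrix counterpart, based on the standard splitting of a matrix into skew-symmetric and upper triangular parts. The stability argument is the classical one for passive systems [9], [3].

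## III. SKEW-SYMMETRIC COMPLETION

For $A\in\mathbb R^{n\times n}$, let $\sigma(A)$ be the skew-symmetric matrix that agrees with $A$ strictly below the diagonal. The map $\sigma$ is linear.

**Lemma 1.** If $G^\perp(A+A^\top)G^{\perp\top}=0$, then $G^\perp\sigma(A)=G^\perp A$.

*Proof.* Fix a row $i>m$. For $j<i$, the $(i,j)$ entries agree by definition. For $j\ge i$, both indices exceed $m$, so $A_{ij}=-A_{ji}$. This equals $\sigma(A)_{ij}$ when $j>i$, and both entries vanish when $j=i$. ∎

## IV. CONTROL-BY-INTERCONNECTION FOR MECHANICAL SYSTEMS

The design functions are a potential $V_d(q)$, a skew-symmetric matrix $J(q,p)$ and a symmetric added inverse mass $N_a(q)$, written $M_a^{-1}$ in [1]. The matrix $N_a$ may be singular or indefinite, but $N_d:=N+N_a$ is assumed invertible, and $M_d:=N_d^{-1}$. Define

$$
L=\frac12\frac{\partial(Np)}{\partial q},\qquad
L_a=\frac12\frac{\partial(N_ap)}{\partial q},\qquad
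Y=NL_a^\top-LN_a. \tag{5}
$$

These matrices are linear in $p$, and

$$
\nabla_qT=L^\top p,\qquad \nabla_qH_d=(L+L_a)^\top p+\nabla V_d. \tag{6}
$$

The controller has state $(q_{a1},q_{a2},p_a)$ and energy

$$
H_a=\tfrac12p_a^\top N_a(q_{a2})p_a+V_d(q_{a2})-V(q_{a1}).
$$

Write $a_1,a_2,b$ for the gradients of $H_a$ with respect to $q_{a1},q_{a2},p_a$. With all matrices evaluated at $(q_{a2},p_a)$, introduce the signals

$$
w=M_d(u_{c1}+b),\qquad C=M_d(Na_2-Lb-Jw). \tag{7}
$$

The controller equations are

$$
\begin{aligned}
\dot q_{a1}&=u_{c1},\qquad \dot q_{a2}=Nw,\qquad \dot p_a=-L^\top w-C+Gu_{c2},\\
y_{c1}&=a_1+C-Gu_{c2},\qquad y_{c2}=G^\top N_dw.
\end{aligned} \tag{8}
$$

These are the rows of [1, Eq. (50)], whose matrix $E$ equals $L^\top M$. Their right-hand sides are linear in $(a_1,a_2,b,u_{c1},u_{c2})$, and for arbitrary values of these five vectors

$$
a_1^\top\dot q_{a1}+a_2^\top\dot q_{a2}+b^\top\dot p_a-u_{c1}^\top y_{c1}-u_{c2}^\top y_{c2}
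=w^\top(Na_2-Lb-N_dC)=w^\top Jw=0.
$$

Thus (8) has the form (1) with $K$ skew-symmetric. It is attached to the plant by

$$
u_v=-y_{c1},\qquad u_{c1}=y_v,\qquad u_{c2}=v,\qquad y=y_{c2}. \tag{9}
$$

Let $\mathcal S=\{q_{a1}=q_{a2}=q,\ p_a=p\}$, on which $H+H_a=H_d$. The invariance of $\mathcal S$ is what [1] calls the Casimir property. The first result needs no matching condition.

**Proposition 1.** A solution of (2), (8), (9) that starts in $\mathcal S$ remains in $\mathcal S$. Along it,

$$
u_v=Gv+\nabla V-M_d\left[N\nabla V_d+(Y-J)p\right], \tag{10}
$$

and $(q,p,y)$ satisfies (3) with the skew-symmetric matrix

$$
J_2=M_d\left(J+LN_a-N_aL^\top\right)M_d. \tag{11}
$$

*Proof.* On $\mathcal S$ we have $w=M_d(Np+N_ap)=p$. Also $a_1=-\nabla V$, $a_2=L_a^\top p+\nabla V_d$ and $b=N_ap$. Hence $C=M_d[N\nabla V_d+(Y-J)p]$, which gives (10), and

$$
\dot q_{a1}=\dot q_{a2}=\dot q=Np,\qquad \dot p_a=\dot p=-L^\top p-C+Gv. \tag{12}
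$$

A solution of the $(q,p)$ equations in (12), copied into the controller states, therefore solves the interconnection. By uniqueness, $\mathcal S$ is invariant.

Next, by (5) and (6),

$$
\begin{aligned}
N_d(L^\top p+C)&=(N+N_a)L^\top p+N\nabla V_d+(NL_a^\top-LN_a-J)p\\
&=N\nabla_qH_d-(J+LN_a-N_aL^\top)p.
\end{aligned} \tag{13}
$$

Multiply by $M_d$ and use $p=M_d\nabla_pH_d$. Then (12) and $y=G^\top N_dp$ become (3). ∎

It remains to ensure that the actuators can supply (10). Partition $N_d$ with an $m\times m$ leading block $n_{11}$, assumed invertible, and set

$$
N_d=\begin{bmatrix}n_{11}&n_{21}^\top\\n_{21}&n_{22}\end{bmatrix},\qquad
D=\begin{bmatrix}n_{21}n_{11}^{-1}&-I_{n-m}\end{bmatrix},\qquad
s_1=n_{22}-n_{21}n_{11}^{-1}n_{21}^\top.
$$

Both invertibility assumptions are implicit in [1], and both hold when $N_d>0$. The matching conditions of [1] are

$$
D(Y+Y^\top)D^\top=0, \tag{14}
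$$

$$
s_1G^\perp\nabla V=-DN\nabla V_d. \tag{15}
$$

Since $Y$ is linear in $p$, requiring (14) for all $p$ is the same as requiring it for $p=e_1,\dots,e_n$, as is done in [1].

**Proposition 2.** Suppose that $N_d$ and $n_{11}$ are invertible and that (14), (15) hold. Then the equation

$$
D(Y-J)=0 \tag{16}
$$

has the smooth skew-symmetric solution, linear in $p$,

$$
J=N_d\,\sigma(M_dYM_d)\,N_d. \tag{17}
$$

For every solution $J$ of (16), the input (10) satisfies $G^\perp u_v=0$.

*Proof.* Block multiplication gives $DN_d=-s_1G^\perp$. The left side has full row rank, so $s_1$ is invertible, and $D=-s_1G^\perp M_d$.

After cancelling $s_1$, condition (14) is the hypothesis of Lemma 1 for $A=M_dYM_d$. The matrix (17) therefore satisfies $G^\perp M_dJM_d=G^\perp M_dYM_d$, which is (16).

In the same way, (15) and (16) read

$$
G^\perp(\nabla V-M_dN\nabla V_d)=0,\qquad G^\perp M_d(Y-J)=0.
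$$

Applying $G^\perp$ to (10) now gives zero. ∎

The main theorem can now be assembled. Let $q^\star\in Q$ and $x^\star=(q^\star,0)$. The point $x^\star$ is called *locally detectable* from $y$ if it has a neighbourhood $\mathcal U$ such that every solution of (3) that stays in $\mathcal U$ for all $t\ge0$, with $v\equiv0$ and $y\equiv0$, converges to $x^\star$.

**Proposition 3 (Ferguson's theorem).** Suppose that $N_d$ and $n_{11}$ are invertible and that (14), (15) hold on $Q$. Let $J$ be any smooth skew-symmetric solution of (16), for example (17).

1. When initialised in $\mathcal S$, the interconnection (2), (8), (9) remains in $\mathcal S$ and applies the force $u_v=Gu$, where
$$
u=v+G^\top\left\{\nabla V-M_d\left[N\nabla V_d+(Y-J)p\right]\right\}. \tag{18}
$$
The plant under the feedback (18) has the dynamics (3), with $J_2$ given by (11).
2. If $M_d(q^\star)>0$ and $V_d$ has a strict local minimum at $q^\star$, then $x^\star$ is a stable equilibrium of (3) for $v=0$.
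3. If in addition $x^\star$ is locally detectable from $y$, then it is an asymptotically stable equilibrium of (3) for $v=-K_dy$, with any $K_d>0$.

*Proof.* The first claim is Propositions 1 and 2.

Under the hypotheses of the second claim, $x^\star$ is a strict local minimum of $H_d$. Hence $\nabla H_d(x^\star)=0$, and $x^\star$ is an equilibrium for both choices of $v$. Skew-symmetry in (3) gives $\dot H_d=y^\top v\le0$ in both cases, so Lyapunov's theorem gives stability.

For the third claim, choose a closed ball in $\mathcal U\cap(Q\times\mathbb R^n)$, centred at $x^\star$, on which $x^\star$ is the only minimiser of $H_d$. By stability, a solution starting close enough to $x^\star$ stays in this ball. Its limit set $\Omega$ is therefore nonempty, compact and invariant, and attracts the solution [10, Lemma 4.1]. Since $H_d$ is non-increasing along the solution, it is constant on $\Omega$.

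Any solution in $\Omega$ thus has $y^\top K_dy\equiv0$. It has $y\equiv0$ and $v\equiv0$, so it converges to $x^\star$ by detectability. The constant value of $H_d$ on $\Omega$ is therefore $H_d(x^\star)$, which forces $\Omega=\{x^\star\}$. ∎

**Remark 1.** The formulas agree with those of [1]. There, $J$ is chosen to solve (16), the feedback is (18), and

$$
J_2=M_d\left\{J+N(E-E^\top)N\right\}M_d+M_dNE^\top-ENM_d.
$$

Using $EN=L^\top$, this gives $N_dJ_2N_d=J+NL^\top-LN+LN_d-N_dL^\top$, which is (11).

Two expressions in [1, Proposition 4] are read in their intended sense. The condition "$V_d>0$" means positive definiteness about $q^\star$, since mere positivity can be arranged locally by adding a constant. The damping law printed as $-K_dG^\top y$ means $-K_dy$, as the dimensions require and as in the examples of [1]. Both there and here, stability concerns the dynamics on $\mathcal S$.

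Because Proposition 1 holds for every skew-symmetric $J$, it also gives a converse in the spirit of [5].

**Corollary 1.** Let $M_d$ be symmetric and invertible, let $J_2$ be skew-symmetric, and suppose that $(M_d,V_d,J_2)$ satisfies (4). Then the controller (8), initialised in $\mathcal S$, produces (3) with $G^\perp u_v=0$ when

$$
N_a=M_d^{-1}-N,\qquad J=N_dJ_2N_d-LN_a+N_aL^\top.
$$

*Proof.* This $J$ is skew-symmetric and solves (11), so Proposition 1 gives (3). Comparing (3) with (2) shows that $G^\perp u_v$ is the left side of (4). ∎

## V. EXAMPLE APPLICATIONS

In both examples of [1], $N$ and $N_a$ depend on a single coordinate $q_k$. Writing a prime for $d/dq_k$, we have $L=\frac12N'pe_k^\top$ and $L_a=\frac12N_a'pe_k^\top$.

### A. Cart-pole example

With one unactuated coordinate, $D$ is a row vector and

$$
2DYD^\top=p^\top\left[(DNe_k)N_a'D^\top-(DN_ae_k)N'D^\top\right].
$$

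Condition (14) says that the bracket vanishes. Suppose that $DNe_k\ne0$ and that the leading block of $N_a$ has been chosen. Since the last entry of $D$ is $-1$, the first $n-1$ rows of the bracket determine the derivative of the off-diagonal block of $N_a$. The last row then determines the derivative of its corner entry. This is the ODE of [1, Corollary 2].

For the cart-pole, $k=2$ and the data of [1] give

$$
N(0)=\begin{bmatrix}1&-1\\-1&2\end{bmatrix},\qquad
N_d(0)=\begin{bmatrix}1&-3\\-3&10\end{bmatrix},\qquad
D(0)=\begin{bmatrix}-3&-1\end{bmatrix}.
$$

Hence $DNe_2=1$ at $q_2=0$, and the ODE is solvable near that point. Formula (17) becomes

$$
J=\det(N_d)\,(M_dYM_d)_{21}\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$

### B. Acrobot example

Here $k=1$ is the actuated coordinate. Take $M_d>0$ constant, as in [11]. Then $L_a=-L$, so

$$
M_dYM_d=M_d(N_aL^\top-LN_a)M_d-L^\top M_d.
$$

The first term is skew-symmetric, and the second vanishes outside its first row. Thus (14) holds, and (17) gives $J=N_aL^\top-LN_a$. By (11), $J_2=0$. For any $V_d$ satisfying (15), the feedback (18) reduces to

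$$
u=v+G^\top(\nabla_qH-M_dN\nabla V_d).
$$

## VI. CONCLUSIONS AND FUTURE WORKS

The CbI realisation of total energy shaping in [1] follows from the relation $w=p$ on $\mathcal S$, the identity (13) and the completion formula (17). The Casimir reduction for general port-Hamiltonian systems developed in [1] is not needed for this theorem and has not been reproved. The following questions lie outside both the theorem and the present proof:

- The controller is initialised in $\mathcal S$. Whether it can be modified to make $\mathcal S$ attractive has not been considered.
- The plant is frictionless. Physical damping would add terms to the matching conditions.
- Solvability of the matching conditions and detectability remain hypotheses to be checked for each system.
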